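# The order of the Graphical Nadaraya Watson estimator as a bandwidth

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction, motivation and notations
2. Concentration of path counts
3. Variance and bias
4. Sharpness of the threshold
5. Computation

## 1 Introduction, motivation and notations

### 1.1 Kernel regression and the choice of bandwidth

Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. with density $p$, and let $Y_i=f(X_i)+\epsilon_i$ with independent $N(0,\sigma^2)$ noise. Write $\varphi_t$ for the density of $N(0,tI_d)$. The Gaussian Nadaraya Watson estimator with bandwidth $\tau$ is

$$\hat f_{NW,\tau}(x)=\frac{\sum_i Y_i\,\varphi_{\tau^2}(X_i-x)}{\sum_i\varphi_{\tau^2}(X_i-x)}.$$

For $\alpha$-Hölder $f$, with $0<\alpha\le1$, its bias is $O(\tau^\alpha)$. Its noise variance is asymptotically $\sigma^2/M$, where

$$M=(4\pi)^{d/2}\,n\,p(x)\,\tau^d$$

is the effective number of observations in the window. The bandwidth $\tau_*=n^{-1/(2\alpha+d)}$ gives the minimax error $\tau_*^\alpha$ [Sto80].

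### 1.2 Latent Position Models and path counts

In a Latent Position Model the $X_i$ are hidden. We add an unlabelled vertex $0$ at $X_0=x$. Given the positions, each pair $\{i,j\}$ is joined independently with probability

$$k_n(X_i,X_j)=\lambda\,k\Big(\frac{X_i-X_j}{h}\Big).$$

Paths are always self-avoiding. Let $w_m(X_i,x)$ be the number of paths of length $m$ from $0$ to $i$. Gjorgjevski [Gjo22, Section 5] introduced the **Graphical Nadaraya Watson estimator of order $m$**,

$$\hat f_{GNW,m}(x)=\frac{\sum_iY_i\,w_m(X_i,x)}{\sum_iw_m(X_i,x)}.$$

Its target is $T^m(f)(x)/c_m(x)$, where $T(f)(x)=\int f(z)k_n(x,z)p(z)dz$ and $c_m=T^m(1)$. Concentration around this target is proved there for $m\le2$ and sketched for larger $m$.

The scale $h$ belongs to the graph, so $m$ is the only parameter left to the user. A random walk with $m$ steps of size $h$ travels a distance $\tau=h\sqrt m$. We therefore ask: *can the order be used as a bandwidth, and up to which order?* To repair a polynomially small $h/\tau_*$, the order must be a power of $n$. Paths of that length see the cycles of the graph, and they amplify small fluctuations of the sample.

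**Earlier work** The sequels [Gjo23] and [Gjo+24] study the order $m=1$, whose risk bound is minimax when $h\asymp\tau_*$ and $\lambda$ is constant. The second also obtains the minimax rate for further values of $h$, by first estimating latent distances. That analysis takes $\lambda$ constant and leaves $\lambda\to0$ open.

Path counts of fixed length in geometric graphs are treated in [Pri19] and [LP24], and counts of logarithmic length in block models in [Mas14]. The closest results on long paths concern lattices. Lacoin [Lac14] shows that on planar percolation clusters the number of paths is exponentially smaller than its mean. Huang [Hua19] finds a weak disorder scaling limit for a related polymer in dimensions $d\le3$. Berger and Peres [BP13] show that the trail of a simple random walk in a random scenery is detectable in every dimension.

### 1.3 Notation, framework and main results

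**Notation** The parameters $\lambda,h,m$ depend on $n$. We put $\tau=h\sqrt m$ and

$$N=np(x)h^d,\qquad D=\lambda N,\qquad \rho=\frac D{D-1},\qquad M=N(4\pi m)^{d/2},\qquad \theta=\frac{m^2}M.$$

Thus $D$ is asymptotically the expected degree. Let $Z_s(i)$ count the paths of length $s$ from $i$ whose other vertices are labelled. Put $Z_s=Z_s(0)$ and $P_*=P(\,\cdot\mid Z_m>0)$. We write $(n)_s=n(n-1)\cdots(n-s+1)$. Constants $c,C$ do not depend on $n$, which is taken large.

The rescaled positions $V_i=(X_i-x)/h$ have density $(N/n)q$, where $q(v)=p(x+hv)/p(x)$. The *trajectory* $v=(v_0,\dots,v_m)$ of a path lists its rescaled positions. Let $\bar v\in C([0,1],\mathbb R^d)$ be the linear interpolation of $j/m\mapsto v_j/\sqrt m$. Summing over paths of length $m$ from $0$, we define

$$W(F)=D^{-m}\sum F(\bar v),\qquad W=W(1),\qquad \mu(F)=W(F)/W,$$

with $0/0=0$. So $\mu$ is the law of a uniformly chosen path, given the graph. Finally, $S$ is the random walk from $0$ with step density $k$, $g_t$ is the density of $S_t$, and $B$ is standard Brownian motion.

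**Framework** We assume the following throughout.

- **(A1)** $k$ is a bounded even probability density with identity covariance, supported in the ball of radius $R\ge1$, and $\lambda\|k\|_\infty\le1$. The normalization costs only a linear change of variables.
- **(A2)** $p(x)>0$, and $|p(z)-p(x)|\le L|z-x|^\beta$ near $x$, with $0<\beta\le1$ and $L\ge0$. Moreover $m\to\infty$, $mh\to0$ and $Lm\tau^\beta\to0$. For a locally uniform design, $L=0$.
- **(A3)** $N\to\infty$ and $D\to D_\infty\in(1,\infty]$.

**Main results** Suppose that $\log m=o(N)$. This holds whenever $nh^d\gg\log n$, and it allows bounded degree. The answer to our question is a birthday condition: $m^2$ must be small compared with the number of observations in the window.

1. A uniformly chosen path of length $m$ is asymptotically Brownian, given the graph, **if and only if $\theta\to0$** (Theorems 1 and 3). This means $m\ll N^{2/3}$, $m\ll N$ and $m\ll N^2$ in dimensions $1$, $2$ and $3$. For $d\ge4$ it always holds.
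2. If $\theta\to0$ and $D^m\ge N^5$, then $\hat f_{GNW,m}$ has the bias of $\hat f_{NW,\tau}$ and exactly **$D/(D-1)$ times its noise variance**, asymptotically (Theorem 2). If $D\to\infty$, however slowly, the two estimators are asymptotically equal.
3. The minimax rate follows over a polynomial range of $h$, at any limiting degree above $1$ (Corollary 1).
4. If $\theta\asymp1$, the estimator misses its target (Theorem 3). If $\theta\to\infty$, the number of paths is negligible compared with its mean (Theorem 4).

Section 5 shows that the estimator can be evaluated in polynomial time when $\theta\to0$.

Several tools are borrowed. Planting a path is the spine method of [LPP95]. Deducing diffusivity from second moments goes back to the directed polymer literature [Bol89], and conditioning the second moment on one path appears in [BP13]. Lemma 3 adapts Khas'minskii's geometric series [Kha59]. Lemma 6 is in the spirit of the change of measure in [Cha+86].

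## 2 Concentration of path counts

The goal of this section is Theorem 1. We plant one path and count the other paths that meet it (Lemmas 1 and 3). This count is controlled by the Green potential of the planted path, which Lemma 2 bounds. The remaining randomness comes from the first few steps (Lemma 4).

We use the local limit theorem for bounded densities, $t^{d/2}\|g_t-\varphi_t\|_\infty\to0$ [BR76, Theorem 19.1]. Together with Hoeffding's maximal inequality it gives, for $a\ge1$,

$$g_t(v)\le Ct^{-d/2}e^{-c|v|^2/t},\qquad P(\|\bar S\|_\infty>a-1)\le Ce^{-ca^2}.\tag{1}$$

For the first bound, split the walk into two halves, one of which must travel at least $|v|/2$.

Let $\delta=Lm\tau^\beta/p(x)\to0$. All paths considered below lie in $\{|v|\le4Rm\}$. On this ball $q\to1$ uniformly and $|q(v)-1|\le\frac\delta m(1+|v|/\sqrt m)$. Hence, for at most $m$ points with $|v_j|\le a\sqrt m$ and $a\ge1$,

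$$\prod_jq(v_j)\le e^{2\delta a},\qquad\text{and}\qquad\prod_jq(v_j)\to1\ \text{ if }\delta a\to0.\tag{2}$$

By (1) and (2), $\Pi=\prod_{j=1}^mq(S_j)\to1$ in $L^2$. We fix integers $A\to\infty$ with $\delta A\to0$ and $A\le\sqrt m$.

Write $G$ for the graph together with its positions. For a trajectory $v$ of length $s$, the *planted graph* $G^v$ has vertices $0,\dots,s$ at $v_0,\dots,v_s$ and contains the edges $\{j-1,j\}$. Everything else is sampled as usual. We call the planted path the *spine*.

**Lemma 1** Let $s\le m$, and let $J(G,\gamma)\ge0$ be invariant under relabelling of $1,\dots,n$. Summing over paths of length $s$ from $0$,

$$E\sum_\gamma J(G,\gamma)=\frac{(n)_s}{n^s}\,D^s\,E\Big[J(G^S,\text{spine})\prod_{j=1}^sq(S_j)\Big].$$

*Proof.* There are $(n)_s$ candidate paths. Each is present with trajectory in $dv$ with probability $\prod_j\frac Dn q(v_j)k(v_j-v_{j-1})dv_j$. Conditionally on this event, the graph is a relabelled $G^v$. □

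The same argument applies with another root position, or with fewer vertices. A change of variables also gives

$$\frac{T^m(f)(x)}{c_m(x)}=\frac{E[\Pi f(x+hS_m)]}{E\,\Pi}.\tag{3}$$

For a trajectory of length $s$ and $b\ge0$, define the discounted Green potential

$$\Gamma_b(v)=\sup_{u\in\mathbb R^d}\sum_{j=1}^s\sum_{t=1}^se^{-bt/s}g_t(v_j-u).$$

**Lemma 2** Let $\Gamma_b=\Gamma_b(S_0,\dots,S_s)$.

- If $d\le3$, then $\|\Gamma_b\|_{L^{12}}\le C(1+b)^{-5/12}s^{2-d/2}$.
- If $d\ge4$, then $P(\Gamma_0>y)\le Cs^{d+1}e^{-cy}$ for all $y>0$.

*Proof.* Let $d\le3$ and $\Phi_t(u)=\sum_{j=1}^sg_t(S_j-u)$. Expand the twelfth power, order the times and use the Markov property. This gives

$$E\int\Phi_t^{12}\le12!\,s\Big(\sum_{i=0}^s\|g_{t+i}\|_\infty\Big)^{11}\le Cs\big(s^{(3-d)/2}t^{-1/2}\big)^{11}\qquad(t\le Cs).$$

For $t\ge2$ we have $\Phi_t=g_{\lfloor t/2\rfloor}*\Phi_{\lceil t/2\rceil}$. By Jensen's inequality, $\|\Phi_t\|_\infty^{12}\le Ct^{-d/2}\int\Phi_{\lceil t/2\rceil}^{12}$. Since $t^{-d/2}\le Cs^{(3-d)/2}t^{-3/2}$,

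$$\big(E\|\Phi_t\|_\infty^{12}\big)^{1/12}\le Cs^{1-d/2}(s/t)^{7/12}.$$

This extends to $t=1$, because the local limit theorem gives $g_1\le Cg_{t_0}$ for some fixed $t_0\ge2$. Multiply by $e^{-bt/s}$ and sum over $t\le s$ to obtain the first claim.

Let $d\ge4$ and $H(v)=(r_0^2+|v|^2)^{-1/2}$. Then $\Delta H=-dH^3+3|v|^2H^5\le-H^3$, and the third derivatives of $H$ are $O(H^4)$ uniformly in $r_0$. For a large constant $r_0\ge2R$, Taylor's formula gives

$$EH(v+S_1)\le H(v)-\tfrac12H(v)^3+CH(v)^4\le H(v)e^{-H(v)^2/4}.$$

So $H(S_j-u)\exp\big(\frac14\sum_{i<j}H(S_i-u)^2\big)$ is a supermartingale. As $H(S_{s+1}-u)\ge H(u)/(s+2)$,

$$E\exp\Big(\tfrac14\sum_{i\le s}H(S_i-u)^2\Big)\le s+2.$$

By (1), $\sum_tg_t\le CH^2$. Only $|u|\le2Rs$ matters in $\Gamma_0$, and rounding $u$ to $\mathbb Z^d$ changes $H^2$ by a bounded factor. Markov's inequality and a union bound over $Cs^d$ points finish the proof. □

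A *bridge* of a path in $G^v$ is a stretch of unplanted edges that joins two spine vertices and has no spine vertex in its interior.

**Lemma 3** Plant a trajectory $v$ of length $s\le m$ with steps of size at most $R$, using at most $n$ further vertices. Consider paths of length $s$ from its root that stay in $\{|u|\le a\sqrt m\}$. Define the *mass* of a family of such paths as $e^{-2\delta a}D^{-s}$ times its expected size. There is $\eta_0>0$ such that the following hold for $\eta\le\eta_0$.

1. Paths that follow the spine for exactly $\nu$ steps and have no bridge have mass at most $D^{-\nu}$. As a measure on trajectories, this mass is at most $D^{-\nu}$ times the law of $(v_0,\dots,v_\nu)$ continued by the random walk.
2. If $\Gamma_b(v)\le\eta N$, paths with a bridge have mass at most $Ce^b\eta$.
3. If $\Gamma_0(v)\le\eta N$, paths ending at the last spine vertex have mass at most $C\kappa_s$, where $\kappa_s=(Ns^{d/2})^{-1}+D^{-s/4}$. If also $s=m$ and $v_0=0$, their mass is at most
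$$\frac{\rho^2\varphi_m(v_m)}N+\frac{C\eta+o(1)}M+CD^{-m/4},$$
uniformly in $v$.

*Proof.* A path with $r$ bridges consists of $r+1$ *runs* along the spine, separated by the bridges and followed by a possibly empty tail off the spine. The run lengths $\nu_0,\dots,\nu_r$ may be zero. By self-avoidance each run keeps one direction, and no edge is used twice.

Each vertex off the spine has at most $n$ possible labels. We integrate its position and bound the factors $q$ by (2). The resulting contributions to the mass are:

- $D^{-\nu}$ for a run of length $\nu$;
- $g_t(v_j-v_i)/N$ for a bridge of length $t$ from $i$ to $j$;
- the law of the random walk, of total mass $1$, for the tail.

This proves 1.

For 2, the bridge lengths add up to at most $s$, so we may insert their discount factors at a total cost $e^b$. The first run sums to at most $\rho$. Given where it starts, a bridge and the run after it sum to at most $2\rho\Gamma_b(v)/N$. The mass is therefore at most $e^b\rho\sum_{r\ge1}(2\rho\eta)^r$.

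For 3, first suppose $\sum\nu_i>s/2$. Then $D^{-\sum\nu_i}\le D^{-s/4}D^{-\sum\nu_i/2}$. The same summation, with $(1-D^{-1/2})^{-1}$ in place of $\rho$, gives $CD^{-s/4}$.

Otherwise $r\ge1$ and, as there is no tail, some bridge has length at least $s/(2r)$. Bound its factor by $C(r/s)^{d/2}/N$. Its length is determined by the other parameters. Sum over the parameters before it forwards from the root, and over those after it backwards from the last spine vertex. Since $g_t$ is even, the total for a given $r$ is at most

$$Cr\,(r/s)^{d/2}N^{-1}\rho^2(2\rho\eta)^{r-1}.$$

This proves the bound $C\kappa_s$. For $s=m$, the terms with $r\ge2$ contribute at most $C\eta/M$. The term $r=1$ is at most

$$\frac1N\sum_{\nu_0+\nu_1\le m/2}D^{-\nu_0-\nu_1}\,g_{m-\nu_0-\nu_1}(v_{m-\nu_1}-v_{\nu_0}).$$

Each density here is $O(m^{-d/2})$. For fixed $\nu_0,\nu_1$ it equals $\varphi_m(v_m)+o(m^{-d/2})$ uniformly in $v$. Dominated convergence completes the proof. □

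For a fixed integer $\ell\ge0$, put $\chi_i=D^{-\ell}Z_\ell(i)$ and $\rho_\ell=\sum_{\nu=0}^\ell D^{-\nu}$.

**Lemma 4** Uniformly over $|V_i|,|V_j|\le A\sqrt m$, with $i=j$ allowed,

$$E[\chi_i^2\mid V_i]=\rho_\ell+o(1),\qquad E[\chi_i^2\chi_j^2\mid V_i,V_j]\le C_\ell.$$

If $|V_i-V_j|>2\ell R$, the second bound improves to $\rho_\ell^2+o(1)$. If $D_\infty<\infty$, then $Z_\ell$ converges in law to the size of generation $\ell$ of a Poisson$(D_\infty)$ Galton–Watson tree.

*Proof.* Classify tuples of paths by their pattern of coinciding vertices. The number of patterns is bounded. For a pattern with $y$ vertices other than the roots, keep a spanning forest attached to the roots and integrate from its leaves. The expected count is at most $(1+o(1))D^y$. There is asymptotic equality if no edge was dropped, and each dropped edge gives a further factor $\lambda\|k\|_\infty$. Since $y\le4\ell$ for four paths, we obtain $C_\ell$.

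Two paths from $i$ form a tree exactly when they agree for $\nu$ steps and are disjoint afterwards, in which case $y=2\ell-\nu$. Every other pattern contributes $O(\lambda D^{2\ell-1})=O(D^{2\ell}/N)$. This gives $\rho_\ell$. If $|V_i-V_j|>2\ell R$, paths from $i$ and from $j$ are disjoint and the upper bound factorizes.

If $D_\infty<\infty$, then $\lambda\to0$. Explore the graph breadth first. After boundedly many steps, the undiscovered vertices are i.i.d., with their original density multiplied by $1+o(1)$. So each explored vertex has a binomial number of new neighbours with mean $D_\infty+o(1)$. Any further edge between discovered vertices has probability $O(\lambda)$. □

Let $W_\infty$ be the limit of the normalized generation sizes of this tree. Then $P(W_\infty>0)$ is its survival probability, which is positive [AN72, Chapter I]. If $D_\infty=\infty$, put $W_\infty=1$.

**Theorem 1 (Concentration below the threshold)** Suppose that $\theta\to0$ and $\log m=o(N)$. Then $W\to W_\infty$ in law, $P(Z_m>0)\to P(W_\infty>0)$, and $1/W$ is tight under $P_*$. For every bounded Lipschitz $F$,

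$$\mu(F)\to EF(B)\quad\text{in }P_*\text{-probability}.$$

*Proof.* Put $\eta=\max\{\theta,\log(mN)/N\}^{1/4}\to0$ and $P_s=P(\Gamma_0(S_0,\dots,S_s)>\eta N)$. By Lemma 2, for $s\le m$,

$$P_s\le C\Big(\frac{s^{2-d/2}}{\eta N}\Big)^{12}\ \ (d\le3),\qquad P_s=O\big((mN)^{-y}\big)\text{ for every }y\ \ (d\ge4).\tag{4}$$

Call a trajectory *good* if $\Gamma_0(v)\le\eta N$ and $\|\bar v\|_\infty\le A$. By (1) and (4), $S$ is good with probability tending to $1$. Let $W^g(F)$ be the contribution of good paths to $W(F)$. Lemma 1 gives $E[W-W^g(1)]\to0$. Also $m^2/n=\theta M/n\to0$, so $(n)_m/n^m\to1$.

We may assume $0\le F\le1$. Put $F_0=EF(B)$. Let $S^\nu$ be a walk that shares its first $\nu$ steps with $S$ and then continues independently. Lemmas 1 and 3 and Donsker's theorem give

$$E\,W^g(F)^2\le(1+o(1))\sum_{\nu=0}^mD^{-\nu}E[F(\bar S)F(\bar S^\nu)]+C\eta\le\rho F_0^2+o(1).$$

In the planted graph, count the paths of length $\ell$ that follow the spine for $\nu$ steps and then avoid it. Their expected number is $(1+o(1))D^{\ell-\nu}$. Hence $E[W^g(F)\chi_0]\ge\rho_\ell F_0-o(1)$. With Lemma 4,

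$$E\big(W^g(F)-F_0\chi_0\big)^2\le\rho-\rho_\ell+o(1).\tag{5}$$

Let $n\to\infty$ and then $\ell\to\infty$, or keep $\ell=0$ if $D_\infty=\infty$. Applying (5) to $F$ and to $1$ shows that $W(F)-F_0W\to0$ in $L^1$ and that $W\to W_\infty$ in law.

Since $Z_m>0$ implies $Z_\ell>0$, we have $\limsup P(Z_m>0)\le P(W_\infty>0)$. On the other hand, $\liminf P(W>\varepsilon)\ge P(W_\infty>\varepsilon)$ for every $\varepsilon>0$. These two bounds give the limit of $P(Z_m>0)$ and the tightness of $1/W$. Dividing by $W$ proves the last claim. □

### Remarks

**Remark 1 (The degree)** The condition $D_\infty>1$ is necessary. If $D_\infty\le1$, the tree in Lemma 4 dies out, and $Z_m=0$ with probability tending to $1$.

**Remark 2 (The design)** Suppose that $p$ is $C^1$ and $m\tau\asymp1$. Then $\Pi$ is asymptotic to $\exp(m\tau\nabla\log p(x)\cdot\int_0^1\bar S)$. By (3), the target is then a Gaussian average centred at $x+\frac12m\tau^2\nabla\log p(x)$. So the last condition in (A2) is needed to keep the window centred at $x$.

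## 3 Variance and bias

Theorem 1 determines the bias. The noise depends on the Euclidean norm of the weights, which a small proportion of paths could dominate by sharing a few endpoints. Lemma 5 excludes this, and Theorem 2 identifies the weights. In this section we assume

$$\theta\to0,\qquad\log m=o(N),\qquad D^m\ge N^5.\tag{6}$$

The last condition holds once $m\ge C\log n$, and it implies $MD^{-m/4}\le CD^{-m/20}m^{d/2}\to0$. Let $w\in\mathbb R^n$ have coordinates $D^{-m}w_m(X_i,x)$, and let $w^g$ be the contribution of good paths.

**Lemma 5** We have $E\|w-w^g\|_2=o(M^{-1/2})$.

*Proof.* Consider the list formed by the powers of two below $m$, followed by $m$. Give each path a class $(s,a)$ as follows. Put $a=\lceil\|\bar v\|_\infty\rceil$, and let $s$ be the largest number in the list for which the last $s$ steps satisfy $\Gamma_0\le\eta N$. The value $s=1$ always qualifies, because $\eta N\to\infty$. Good paths are those with $s=m$ and $a\le A$.

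Let $w^{s,a}$ be the contribution of a class. Group its paths by their first $m-s$ steps, apply the triangle inequality over the groups, and plant these initial steps by Lemma 1. The continuations live among the remaining vertices, which are sampled as usual.

The squared norm of the endpoint counts of one group is the number of ordered pairs of continuations with a common endpoint. Plant the first continuation and apply Lemma 3(3) to the second. The conditional expectation of the squared norm is at most

$$Ce^{4\delta a}D^{2s}\kappa_s\,P\big(S\text{ has class }(s,a)\mid S_0,\dots,S_{m-s}\big).$$

Taking square roots and using Jensen's inequality twice,

$$E\|w^{s,a}\|_2\le Ce^{4\delta a}\sqrt{\kappa_s\,P\big(S\text{ has class }(s,a)\big)}.$$

Since $\kappa_m\le C/M$, the classes with $s=m$ and $a>A$ contribute $o(M^{-1/2})$ by (1).

For $s<m$, let $s^+\le2s$ be the next number in the list. The class has probability at most $CP_{s^+}^{1/2}e^{-ca^2}$. After summing over $a$, it remains to bound $\sum_s\kappa_s^{1/2}P_{s^+}^{1/4}$. For $d\ge4$ this is $o(M^{-1/2})$ by (4). For $d\le3$, we have $s^{2-d/2}/N\le C\theta(s/m)^{1/2}$, so (4) bounds the sum by

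$$CM^{-1/2}\Big(\frac\theta\eta\Big)^3\sum_s\Big(\frac sm\Big)^{3/4}+\frac C{(\eta N)^3}\sum_ss^{9/2}D^{-s/8}.$$

Both sums over the list are bounded, and $\theta/\eta\to0$. The second term is $o(N^{-2})$ because $\eta^3N\to\infty$. Finally $m\le N^2$, so $M\le CN^4$ and $N^{-2}\le CM^{-1/2}$. □

**Theorem 2 (The order acts as a bandwidth)** Assume (6), and let $f$ be $\alpha$-Hölder. It may depend on $n$ if its Hölder constant stays bounded. Under $P_*$,

$$\hat f_{GNW,m}(x)=(f*\varphi_{\tau^2})(x)+\sigma\sqrt{\frac{D}{(D-1)M}}\;\xi+o_P\big(\tau^\alpha+\sigma M^{-1/2}\big),$$

where $\xi$ is standard normal and independent of $G$. The convolution may be replaced by $T^m(f)(x)/c_m(x)$. If $D\to\infty$, then

$$\hat f_{GNW,m}(x)-\hat f_{NW,\tau}(x)=o_P\big(\tau^\alpha+\sigma M^{-1/2}\big).$$

*Proof.* Fix $\ell$, let $\mathcal R=\{2\ell R<|v|\le A\sqrt m\}$, and define

$$u_i=N^{-1}\varphi_m(V_i)\,\chi_i\,I(V_i\in\mathcal R).$$

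We show that $w$ is close to $\chi_0u$. Note that $\int\varphi_m^2=N/M$, and that $(M/N)\varphi_m(S_m)$ is bounded with mean tending to $1$. Lemmas 1 and 3(3) give

$$M\,E\|w^g\|_2^2\le\rho^2+o(1).$$

Lemma 4 gives

$$M\,E\big[\chi_0^2\|u\|_2^2\big]\le\rho_\ell^2+o(1).$$

For the cross term, plant a good spine ending in $\mathcal R$. Count pairs of paths of length $\ell$, one from each end of the spine, that follow it for $\nu$ and $\nu'$ steps and then use distinct vertices off the spine. Their expected number is $(1+o(1))D^{2\ell-\nu-\nu'}$. Hence

$$M\,E\langle w^g,\chi_0u\rangle\ge\rho_\ell^2-o(1).$$

Combining the three estimates,

$$M\,E\|w^g-\chi_0u\|_2^2\le\rho^2-\rho_\ell^2+o(1).\tag{7}$$

By Lemma 4, $M\|u\|_2^2$ has mean $\rho_\ell+o(1)$. In its second moment, pairs at distance more than $2\ell R$ contribute at most $\rho_\ell^2+o(1)$. Closer pairs contribute $O(m^{-d/2})$, and the diagonal contributes $O(1/M)$. Thus $M\|u\|_2^2=\rho_\ell+o_P(1)$.

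Let $\omega=w/W$ be the weights of the estimator. Combine (5), (7), Lemma 5 and the tightness of $1/W$, and let $\ell\to\infty$ after $n$. We obtain $M\|\omega\|_2^2=\rho+o_P(1)$ under $P_*$. Since $\sum_i\omega_i\epsilon_i=\sigma\|\omega\|_2\,\xi$, this gives the noise term.

For the bias, put $f_\tau(y)=\tau^{-\alpha}(f(x+\tau y)-f(x))$, which has the same Hölder constant as $f$. By Theorem 1, the law of the rescaled endpoint under $\mu$ converges weakly to $N(0,I_d)$, in probability. Its second moment is tight, by Lemma 1 and the tightness of $1/W$. It therefore converges in the Wasserstein distance of order $1$, and

$$\sum_i\omega_if_\tau(V_i/\sqrt m)=Ef_\tau(B_1)+o_P(1).$$

This proves the expansion. By (3) and the $L^2$ convergence of $\Pi$, the target differs from the convolution by $o(\tau^\alpha)$.

If $D\to\infty$, take $\ell=0$. Then $\|\omega-u\|_2=o_P(M^{-1/2})$. The weights of $\hat f_{NW,\tau}$ are proportional to $\tilde u_i=\varphi_m(V_i)/N$. Gaussian tails show that $M\|\tilde u-u\|_2^2$ and $\sum_i(\tilde u_i-u_i)(1+|V_i|/\sqrt m)$ have mean $o(1)$. The sums $\sum_iu_i$ and $\sum_iu_if_\tau(V_i/\sqrt m)$ have variance $O(1/M)$ and means $1+o(1)$ and $Ef_\tau(B_1)+o(1)$. So the two estimators have the same bias up to $o_P(\tau^\alpha)$, and their weights differ by $o_P(M^{-1/2})$ in Euclidean norm. □

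**Corollary 1 (Minimax rate)** Let $k$ and $p$ be as in (A1) and (A2), and let $f$ be $\alpha$-Hölder. Suppose that $D\to D_\infty\in(1,\infty]$, $nh^d\gg\log n$ and

$$\tau_*^{\,1+\min(\alpha,\beta)/2}\ll h\ll\tau_*/\sqrt{\log n}.$$

With $m=\lceil(\tau_*/h)^2\rceil$, under $P_*$,

$$\hat f_{GNW,m}(x)-f(x)=O_P\big(n^{-\alpha/(2\alpha+d)}\big).$$

If $d\ge4$ and $\beta\ge\alpha$, the lower bound on $h$ in the display is automatic.

*Proof.* We have $\tau\sim\tau_*$, $M\asymp\tau_*^{-2\alpha}$ and $\log n\ll m\ll\tau_*^{-\min(\alpha,\beta)}$. These imply the conditions on $m$ in (A2) and (6), so Theorem 2 applies. The last claim holds because $\tau_*^{1+\alpha/2}\le n^{-1/d}$ exactly when $d\ge4$. □

### Remarks

**Remark 3 (The factor $D/(D-1)$)** By (7), the weight of vertex $i$ is its Gaussian weight times the normalized size of its own neighbourhood tree. This multiplier has mean $1$ and second moment $D/(D-1)$. The corresponding multiplier at the root cancels in the ratio. At expected degree $2$, on the event that a path exists, the noise variance is only twice that of the Gaussian estimator which sees the positions.

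## 4 Sharpness of the threshold

This section shows that the condition $\theta\to0$ is needed. Removing a fraction $1/m$ of the vertices in one part of the window changes the law of a Brownian path of length $m$. When $m^2\gtrsim M$, however, the removal cannot be reliably detected.

For $y\in C([0,1],\mathbb R^d)$, put

$$F(y)=\tanh(y_1(1)),\qquad\Psi(y)=\exp\Big(-\int_0^1\psi(y(t))dt\Big).$$

Here $\psi:\mathbb R^d\to[0,1]$ is Lipschitz and compactly supported, and is chosen so that

$$E[F(B)\Psi(B)]\ne0=EF(B).\tag{8}$$

A small multiple $\varepsilon\psi_0$ of a nonnegative bump supported in $\{z_1>0\}$ will do. Indeed, the derivative of the left side at $\varepsilon=0$ is $-\int_0^1E[\psi_0(B_t)E(F(B)\mid B_t)]dt<0$.

Fix a set $O=\{|z-x|>r\}$ of positive probability under $p$, with $r>0$. Select each vertex $i\ge1$ independently with probability $\psi(V_i/\sqrt m)/m$. Move each selected vertex to a point drawn from $p$ conditioned on $O$, and resample its edges and label. The result $G^+$ is a Latent Position Model with a density $p^+$ satisfying $|p^+-p|\le p/m$.

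**Lemma 6** Suppose that $\liminf\theta>0$. Events whose probability tends to $0$ under $p$ also have probability tending to $0$ under $p^+$. Moreover, if $\mu(F)\to0$ in probability, then $\mu(F\Psi)\to0$ in probability.

*Proof.* We have $\int(p^+-p)^2/p\le C\tau^d/m^2\le C/(n\theta)$. So the likelihood ratio of the two models has second moment at most $e^{C/\theta}$. The first claim follows from the Cauchy–Schwarz inequality.

Let $\mu^+$ be the path measure of $G^+$. If $\mu(F)\to0$, the first claim gives $\mu^+(F)\to0$ in probability. Since $mh\to0$, no path of length $m$ from $0$ reaches $O$. The paths of $G^+$ are therefore the paths of $G$ with no selected vertex. The sum of $F$ over them is at most $Z_m|\mu^+(F)|$ in absolute value.

Given $G$, a path survives with probability

$$\prod_{j=1}^m\big(1-\psi(v_j/\sqrt m)/m\big)=\Psi(\bar v)+o(1),\tag{9}$$

uniformly in $v$. Taking conditional expectations gives

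$$|\mu(F\Psi)|\le E\big[|\mu^+(F)|\mid G\big]+o(1).$$

The right side tends to $0$ in $L^1$. □

Let $f_n(z)=\tau^\alpha\tanh((z_1-x_1)/\tau)$. Its $\alpha$-Hölder constant is at most $2$.

**Theorem 3 (Failure from the threshold on)** Suppose that $\liminf\theta>0$.

1. It is impossible that $\liminf P(Z_m>0)>0$ and that $\mu$ converges to the law of $B$ in the sense of Theorem 1.
2. If $\theta$ is bounded and $Y_i=f_n(X_i)$, then $\hat f_{GNW,m}(x)-T^m(f_n)(x)/c_m(x)$ is not $o_P(\tau^\alpha)$ under $P_*$.
3. No statistic of the positions, edges and labels is within $o_P(\tau^\alpha)$ of $T^m(f_n)(x)/c_m(x)$ under both $p$ and $p^+$, the target being computed with the density in force.

*Proof.* Convergence to $B$ would give $\mu(F)\to0$, and then $\mu(F\Psi)\to0$ by Lemma 6. This contradicts (8) and proves 1.

By (3) and (9), the target divided by $\tau^\alpha$ tends to $0$ under $p$. Under $p^+$ it tends to $E[F(B)\Psi(B)]/E\Psi(B)\ne0$. The first claim of Lemma 6 now proves 3.

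For 2, note that $d\le3$, since otherwise $\theta\le C/N\to0$. We claim that $W$ is uniformly integrable. For fixed $a$ and $b$, consider the paths with $\Gamma_b\le\eta_0N$ and $\|\bar v\|_\infty\le a$. Their contribution to $W$ is bounded in $L^2$, by Lemmas 1 and 3. By Lemmas 1 and 2 and the Cauchy–Schwarz inequality, the other paths contribute a mean of at most

$$C\big(\theta(1+b)^{-5/12}+e^{-ca^2}\big)^{1/2}.$$

This is arbitrarily small for large $a$ and $b$, which proves the claim.

Now $\hat f_{GNW,m}(x)=\tau^\alpha\mu(F)$. If 2 were false, $\mu(F)$ would tend to $0$ in probability, and so would $\mu(F\Psi)$. Uniform integrability would give $EW(F\Psi)\to0$. But $m^2/n\to0$, so Lemma 1 gives $EW(F\Psi)\to E[F(B)\Psi(B)]\ne0$. □

Theorem 3 applies along subsequences. With Theorem 1 it gives the equivalence announced in Section 1.3.

**Theorem 4 (Collapse of the path count)** If $\theta\to\infty$, or if $(\log m)/N\to\infty$, then $Z_m/EZ_m\to0$ in probability.

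*Proof.* For an event $\mathcal E$ invariant under relabelling, Lemma 1 and Markov's inequality give

$$P(Z_m>\varepsilon EZ_m)\le P(G\in\mathcal E)+\varepsilon^{-1}P(G^S\notin\mathcal E)+o(1).$$

It suffices to make both probabilities on the right tend to $0$.

If $\theta\to\infty$, choose $a\to\infty$ with $a\le A$ and $a^d=o(\theta)$. Count the labelled vertices in $\{|v|\le a\sqrt m\}$, a ball of probability $o(1)$. The variance of this count is at most $Ca^dM=o(m^2)$, both in $G$ and in $G^S$ given $S$. With probability tending to $1$ the spine stays in the ball, and it then raises the mean by $(1-o(1))m$. Let $\mathcal E$ be the event that the count exceeds its mean in $G$ by $m/2$.

If $(\log m)/N\to\infty$, use the central limit theorem to fix $s_0$ with

$$\inf_{|v|\le\sqrt{s_0}}P\big(|v+S_{s_0}|\le\sqrt{s_0}\big)>0.$$

The walk then stays within $R_1=\sqrt{s_0}+Rs_0$ of its starting point for $s$ steps with probability at least $c^s$. Take $s=\lfloor c_1\log m\rfloor$ with $c^s\ge m^{-1/2}$. With probability tending to $1$, one of the $\lfloor m/s\rfloor$ disjoint blocks of the spine is confined in this way.

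Let $\mathcal E$ be the event that some ball of radius $R_1$, centred within $Rm$ of the origin, contains $s$ labelled vertices. Rounding centres to $\mathbb Z^d$ and using the binomial tail bound gives $P(G\in\mathcal E)\le Cm^d(CN/s)^s\to0$. □

### Remarks

**Remark 4 (The two obstructions)** Theorems 1 and 4 place the breakdown of the path count at $m\asymp N^{2/(4-d)}$ for $d\le3$, and at $\log m\asymp N$ for $d\ge4$. The first comes from density fluctuations over the whole window. The second comes from rare dense spots, the mechanism found in [BP13].

**Remark 5 (What remains open)** When $\theta\to\infty$, we have shown that the paths are not Brownian and that the target cannot be estimated stably. We have not identified the limit of the ratio $\hat f_{GNW,m}$ for a fixed design in that regime, nor when $\log m\gtrsim N$. We also do not treat a data-driven choice of $m$.

## 5 Computation

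Colour coding [AYZ95] handles paths in polynomial time only up to logarithmic length. Below the threshold, random pruning of the tree of paths, as in [Gra97], handles all our orders. We make no attempt to optimize the exponent.

**Theorem 5** Under the assumptions of Theorem 1, there is a randomized polynomial-time algorithm that uses only the adjacency matrix and $m$, and returns weights $\tilde\omega$ with $\|\tilde\omega-w/W\|_1=O_P(n^{-2})$ under $P_*$.

*Proof.* A *trial* with parameter $r$ starts from the trivial path at $0$. In each of $m$ rounds, every current path is replaced by its one-step self-avoiding extensions, each kept independently with probability $r$. Let $Q_i$ count the final paths ending at $i$, and let $Q=\sum_iQ_i$. Then $E[Q_i\mid G]=r^mw_m(X_i,x)$.

For each $r\in\{1/n^2,2/n^2,\dots,1\}$, run $K=n^{13}$ trials, abandoning the batch once it has kept more than $nK$ paths. Return the normalized endpoint counts of the completed batch with the largest $r$.

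Two paths whose common initial part has $\nu$ steps both survive with probability $r^{2m-\nu}$. So for every $r\ge1/D$,

$$\frac{E[Q^2\mid G]}{E[Q\mid G]^2}\le1+W^{-2}\sum_{\nu=1}^m\sum_iD^{-\nu}w_\nu(X_i,x)\big(D^{\nu-m}Z_{m-\nu}(i)\big)^2.\tag{10}$$

For $|V_i|\le Rm$ and $s\le m$, Lemma 1 and (2) give $E[D^{-s}Z_s(i)\mid V_i]\le Ce^{|V_i|/\sqrt m}$. By Markov's inequality, $D^{-s}Z_s(i)\le O_P(mn)\,e^{|V_i|/\sqrt m}$ simultaneously for these $i$ and $s$. Similarly,

$$\sum_{\nu,i}D^{-\nu}w_\nu(X_i,x)e^{2|V_i|/\sqrt m}=O_P(m).$$

Thus the right side of (10) is $O_P(m^3n^2)=O_P(n^4)$ under $P_*$.

If a batch with $r\ge1/D$ were run to the end, its conditional expected relative $\ell^1$ error would be $O_P(\sqrt{n^5/K})=O_P(n^{-4})$, uniformly in $r$. Summing over at most $n^2$ batches, all these errors are $O_P(n^{-2})$ simultaneously.

The smallest grid point $r\ge1/D$ satisfies $(rD)^m\le e$. Its batch keeps $K\sum_{s\le m}r^sEZ_s\le CKm=o(nK)$ paths in expectation, so it is completed with probability tending to $1$. The returned batch then has $r\ge1/D$. □
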